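\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newsiamremark{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pat}{\mathcal{P}}
\headers{Undecidability for Greedy Block Gauss-Seidel}{}

\title{Convergence of the Pseudoinverse-Free Greedy Block Gauss-Seidel Method Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudoinverse-free greedy block Gauss-Seidel (PGBGS) method of Li and Zhang solves a linear least squares problem by relaxing, with a fixed step size $\omega$, all coordinates that pass a greedy test with parameter $\theta$. The known convergence condition is sufficient but not necessary, and we ask for an exact one. We prove that no computable exact condition exists. For $\omega=1$ and every rational $\theta\in(0,1)$, it is undecidable whether the method converges on a given integer matrix for all right-hand sides. It is also undecidable whether a given run converges linearly or diverges exponentially. Both results hold for matrices with equal column norms and condition number at most $\sqrt2+\epsilon$, for any $\epsilon>0$. The constant is sharp: for equal column norms and condition number at most $\sqrt2$, the method always converges.
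\end{abstract}

\begin{keywords}
greedy block Gauss-Seidel method, pseudoinverse-free, linear least squares problem, step size, undecidability, counter machine
\end{keywords}

\begin{AMS}
65F10, 65F20, 03D35
\end{AMS}

\section{Introduction}\label{intro}
The classical relaxation methods for the linear least squares problem have exact convergence criteria. Let $A$ have full column rank, and let $H$ be the Gram matrix of its normalized columns. The Jacobi method with step size $\omega>0$ converges for all data if and only if $\omega\lambda_{\max}(H)<2$, and the relaxed Gauss-Seidel method does so if and only if $\omega<2$ \cite{Saad}. Even for relaxation in arbitrary order and with delays, Chazan and Miranker \cite{CM} found an exact criterion in terms of a spectral radius.

More recent methods choose the coordinates at random \cite{LL} or from the current residual. In 2019, Bai and Wu \cite{BW} proposed to sample a coordinate from those whose scaled gradient exceeds a combination of the maximum and the mean. In 2020, Li and Zhang \cite{LZ} proposed to update all of these coordinates together. Their pseudoinverse-free greedy block Gauss-Seidel (PGBGS) method does this by a Jacobi step of fixed size $\omega$. They proved linear convergence under a condition on $\omega$ and the selected blocks, pointed out that the condition is not necessary, and used $\omega=1$ with greedy parameter $\theta=\frac12$ in their experiments. Later, Chen and Huang \cite{CH} obtained a greedy block method that always converges by computing a step length in each iteration. Coleman \cite{Col} gave sufficient step size conditions for a residual-weighted asynchronous Jacobi method.

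This leaves a natural question: \emph{on exactly which matrices does the PGBGS method converge?} We show that no algorithm can answer it, even for the parameters used in \cite{LZ}. From a counter machine we construct a very well conditioned integer matrix. If the machine halts from every configuration, the method converges linearly for every right-hand side and initial guess. Otherwise it diverges exponentially for some integer right-hand side.

The closest earlier results are those of Blondel, Bournez, Koiran, Papadimitriou and Tsitsiklis \cite{BBKPT} and of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}. They proved that global convergence is undecidable for piecewise affine maps and for saturated linear systems, respectively. We follow \cite{BBKPT} in reducing from the mortality problem for counter machines, and we use the standard device of storing a counter as an exponent. In those papers the reduction may choose the pieces of the map, or a nonsymmetric matrix, at will. Here the selection rule is prescribed, and the only freedom is a symmetric positive definite matrix with unit diagonal. For optimization methods, Ranjan and Stellato \cite{RS} proved that verifying the performance of finitely many steps is NP-hard. Boche, Pohl and Poor \cite{BPP} showed that block Gauss-Seidel methods need not compute minimizers of general computable functions effectively. In our setting the objective is a strongly convex quadratic, and each step is a finite rational computation. We know of no earlier undecidability result for the convergence of a relaxation method for full rank least squares problems.

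\Cref{sec2} recalls the method and the facts on counter machines that we need. The matrix is constructed in \cref{sec3}, the iteration is analyzed in \cref{sec4}, and the main theorem is proved in \cref{sec5}.

\section{Notation and preliminaries}\label{sec2}
We write $z^{(j)}$ for the entries of a vector $z$, $\bar z$ for their mean, and $z^\perp=z-\bar z\one$, where $\one$ is the vector of ones. The vector $z_{\J}$ agrees with $z$ on the index set $\J$ and is zero elsewhere. For positive definite $G$, let $\|z\|_G^2=z^TGz$. The matrix $A\in R^{m\times n}$ has full column rank and columns $A_{(j)}$, and $\widetilde A$ is obtained by normalizing these columns. We put $H=\widetilde A^T\widetilde A$, $x_\star=A^\dagger b$ and $r_k=b-Ax_k$. The method of \cite{LZ} is \cref{alg}, where $e_j$ is the $j$th coordinate vector.

\begin{algorithm}[!htb]
\caption{The PGBGS method}\label{alg}
\begin{algorithmic}
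\STATE{Input: $A$, $b$, $\theta$, $\omega$, $x_0$}
\FOR{$k=0,1,2,\ldots$, as long as $A^Tr_k\neq0$}
\STATE{Select
\[
\J_k=\Bigg\{j\ \Bigg|\ \frac{|A_{(j)}^Tr_k|^2}{\|A_{(j)}\|_2^2}\ge\theta\max_i\frac{|A_{(i)}^Tr_k|^2}{\|A_{(i)}\|_2^2}+(1-\theta)\frac{\|A^Tr_k\|_2^2}{\|A\|_F^2}\Bigg\}.
\]}
\STATE{Update $x_{k+1}=x_k+\omega\sum_{j\in\J_k}\|A_{(j)}\|_2^{-2}(A_{(j)}^Tr_k)\,e_j$.}
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run \emph{converges linearly} if it terminates or if $\|x_k-x_\star\|_2\le C\gamma^k$ for some $C$ and $\gamma<1$. It \emph{diverges exponentially} if $\|x_k-x_\star\|_2\ge C\gamma^k$ for some $C>0$ and $\gamma>1$.

Suppose that the columns of $A$ have equal norms. Then the \emph{state} $\xi=\widetilde A^Tr_k=\widetilde A^TA(x_\star-x_k)$ evolves by
\begin{equation}\label{map}
\xi^+=\xi-\omega H\xi_{\J},\qquad \J=\{j:|\xi^{(j)}|\ge\tau\},\qquad
\tau^2=\theta\|\xi\|_\infty^2+\frac{1-\theta}{n}\|\xi\|_2^2 .
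\end{equation}
This map commutes with multiplication by nonzero scalars, and $\sqrt\theta\|\xi\|_\infty\le\tau\le\|\xi\|_\infty$.

\begin{lemma}\label{realize}
From a rational positive definite $H$ with unit diagonal one can compute an integer matrix $A$ with equal column norms and $\widetilde A^T\widetilde A=H$. From a rational $\xi$ one can then compute an integer $b$ such that the state for $x_0=0$ is a positive multiple of $\xi$.
\end{lemma}
\begin{proof}
Symmetric elimination gives $H=\sum_jd_jl_jl_j^T$ with rational vectors $l_j$ and rational $d_j>0$. Writing each $d_j$ as a sum of four rational squares gives a rational $4n\times n$ matrix $\widetilde A$ with $\widetilde A^T\widetilde A=H$. Clear the denominators of $\widetilde A$ and of $\widetilde AH^{-1}\xi$.
\end{proof}

A \emph{counter machine} has finitely many control states and finitely many counters with values in $\{0,1,2,\ldots\}$. A \emph{configuration} is a control state together with counter values. Depending on the control state and on which counters are zero, the machine either halts or makes a \emph{transition}. A transition sets a new control state and changes each counter by $-1$, $0$ or $1$, never decreasing a zero counter. The machine is \emph{mortal} if it halts from every configuration.

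\begin{lemma}\label{known}
It is undecidable whether a counter machine halts from a given configuration {\rm\cite{Minsky}}. It is undecidable whether a counter machine is mortal {\rm\cite{BBKPT}}, and this problem is $\Pi_2^0$-complete {\rm\cite{KS}} (see also {\rm\cite{BA}}).
\end{lemma}

We need a version without control states. A \emph{walk} consists of a family $\Pat$ of subsets of $\{1,\ldots,d\}$ and a move $\Delta_S\in\{-1,1\}^d$ for each $S\in\Pat$. A point $c\in\mathbb Z^d$ is \emph{live} if $c\ge0$ and its zero set $Z(c)=\{i:c^{(i)}=0\}$ belongs to $\Pat$. Its \emph{successor} is then $c+\Delta_{Z(c)}$. A point is \emph{immortal} if it and all its iterated successors are live.

\begin{lemma}\label{walk}
From a counter machine one can compute a walk that has no immortal point if the machine is mortal. From each configuration one can compute a point that is immortal if and only if the machine does not halt from this configuration.
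\end{lemma}
\begin{proof}
Use one coordinate for each counter, one \emph{flag} coordinate for each control state and each transition, and one \emph{parity} coordinate. In every set of $\Pat$ exactly one flag is zero, and there are two kinds of sets.

In the first kind the parity is zero, the zero flag is that of a state $\mathsf q$, and for the given zero counters the machine makes a transition $\mathsf e$ from $\mathsf q$. The move is $+1$ on the parity, on $\mathsf q$ and on all transitions except $\mathsf e$, and $-1$ on the other flags. It is $-1$ on the counters that $\mathsf e$ decreases and $+1$ on the others.

In the second kind the parity is nonzero, and the zero flag is that of a transition $\mathsf e$, leading to a state $\mathsf q'$. The move is $-1$ on the parity, on $\mathsf q'$ and on all transitions except $\mathsf e$, and $+1$ on the other flags. It is $+1$ on the counters that $\mathsf e$ increases and $-1$ on the others.

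Encode a configuration by parity $0$, doubled counters, flag $0$ for its state, flag $2$ for the other states, and flag $1$ for all transitions. Two moves then simulate one transition, and a halting configuration is not live. Conversely, along the orbit of any immortal point the parity reaches zero, and from then on the two kinds alternate. After a move of the first kind, $\mathsf e$ is the only transition whose flag can vanish. After one of the second kind, $\mathsf q'$ is the only such state. So the points of the first kind, with their counter coordinates halved and rounded up, form an infinite computation.
\end{proof}

\section{Construction of the matrix}\label{sec3}
Fix $\omega=1$, a rational $\theta\in(0,1)$ and a walk. The indices of $H$ will consist of $L$ \emph{leaves} and a \emph{hub} of $N$ further indices, so that $n=L+N$.

The idea is as follows. Relaxing the whole hub overshoots and reverses its sign. It also loads the leaves with a prescribed decreasing profile, the \emph{ladder}. The greedy rule removes the rungs of the ladder from the top, usually two at a time. Some rungs lie exactly on the threshold, so that tiny perturbations decide how the rungs are paired. These perturbations store the point of the walk, and the pairing in turn updates them. The pairing of the last two rungs decides whether the oscillation of the hub grows or decays.

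\subsection{Programs}
We use real \emph{registers} $z_i$, $i\in\I=\{*,0,1,\ldots,d\}$. Put $\eta=1/(40d^2)$ and fix an integer $\phi>0$ with $\phi^2\ge4d/\eta$. A point $c$ will be stored as $z_i/z_0=\phi^{-2c^{(i)}}$, while $z_*$ is a clock of alternating sign. The linear form
\[
D_S(z)=\sum_{i\in S}(z_0-z_i)+\sum_{i\in\{1,\ldots,d\}\setminus S}z_i
\]
serves to recognize the zero set $S$.

An \emph{instruction} $[f\Rightarrow\iota]$ consists of a rational linear form $f(z)=\sum_{i\in\I}f_iz_i$ and a \emph{label} $\iota\in\{0,1\}$. It means ``if $f(z)<0$, set the bit to $\iota$''. A \emph{program} is an initial bit followed by a list of instructions, and its output is the final bit.

The programs $*$ and $0$ have initial bit $0$ and no instructions. For $1\le i\le d$, program $i$ has initial bit $0$. It contains $[D_S-z_0/2\Rightarrow1]$ for each $S\in\Pat$ with $\Delta_S^{(i)}=-1$, and ends with $[z_*\Rightarrow0]$. One more program, the \emph{brake}, is denoted by $\circ$. It has initial bit $1$ and the following instructions, in this order:
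\[
\begin{array}{lll}
\text{(B1)}&[D_S-\eta z_0\Rightarrow0],&S\in\Pat,\\
\text{(B2)}&[(1+\eta)z_0-z_i\Rightarrow1],&1\le i\le d,\\
\text{(B3)}&[z_*-z_0/2\Rightarrow1],\\
\text{(B4)}&[z_*+z_0/2\Rightarrow0],\\
\text{(B5)}&[z_i\Rightarrow1],&0\le i\le d.
\end{array}
\]

\subsection{The ladder}
A \emph{rung} is a set of leaves. Each program $i$ becomes a list of rungs, called a \emph{gate}. From top to bottom, the gate contains two consecutive rungs $R,T$ for each instruction, and it ends with two rungs $W_i,V_i$ of four leaves each. A rung $T$ has one leaf. A rung $R$ has a \emph{head} leaf, one leaf for each element of $\I$, and one for each two-element subset of $\I$.

Give the rungs of a gate the \emph{types} $0$ and $1$ alternately, so that $W_i$ has type $1$. Insert blank rungs of one leaf, below a rung $T$ or at the top, so that every $T$ has the type of its label and the top rung has the type of the initial bit. Stack the gates from top to bottom in the order $*,0,1,\ldots,d,\circ$. By adding pairs of blank rungs at the top, we ensure that
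\begin{equation}\label{pad}
(1-\theta)(L-1)\ge12/\sqrt\theta .
\end{equation}

Every leaf will have a \emph{level} $X>1$, whose \emph{height} is $\log_{1/\theta}(X^2-1)$. Note that $\sqrt{\theta X^2+1-\theta}$ is exactly one unit of height below $X$. We first define \emph{ideal} levels. All leaves of a rung have the same height, except that in $R$ the other leaves are $1/6$ below the head. The height of $R$ is that of its head. From one rung to the next the height drops by
\[
1\ \text{ from $R$ to $T$},\qquad 4/3\ \text{ between gates},\qquad 2/3\ \text{ otherwise}.
\]
We give $W_\circ$ an integer level $\ell_\circ$ so large that all ideal levels exceed $8/\theta$.

\subsection{Parameters and couplings}
There is one small parameter $\lambda>0$. Constants in $O(\cdot)$ depend only on $\theta$ and the walk, and can be computed from them. We always take $\lambda$ small enough for the finitely many estimates below.

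Choose a positive rational $r$ slightly below $\sqrt{\phi^4-1}$, and put $\lambda=(\phi^4-1)/r^2-1$ and $\beta=r\lambda$. Then
\begin{equation}\label{beta}
\lambda^2+\beta^2(1+\lambda)=\phi^4\lambda^2 .
\end{equation}
Let $N=\lceil\lambda^{-2}\rceil$, $\lambda_0=\phi\lambda$, $\lambda_*=-\phi\lambda$, and $\lambda_i=\lambda$ for $1\le i\le d$. The next lemma will put each rung $T$ exactly on the threshold.

\begin{lemma}\label{tune}
One can compute a rational $\delta$ with $0<\delta<\beta^2\ell_\circ^2/(2N)$ and a rational vector $\ell\in R^L$ of levels with the following properties. The levels are within $O(1/N)$ of the ideal ones, constant on every $W_i$ and $V_i$, and equal to $\ell_\circ$ on $W_\circ$. For each instruction, let $X$ be the level of the head of $R$, let $Y$ be the level of $T$, and let $\Sigma$ be the sum of the squared levels in and below $R$. Then
\begin{equation}\label{tie}
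Y^2=\theta X^2+(1-\theta)\mu(\Sigma),\qquad
\mu(\Sigma):=\frac{\Sigma+\beta^2\ell_\circ^2+N(1+\delta+\Sigma/N)^2}{N+L}.
\end{equation}
\end{lemma}
\begin{proof}
By continuity, there is a rational $x\in(0,2)$ for which $\delta:=x-1-(Lx^2-\beta^2\ell_\circ^2)/N$ lies in the required interval. The quadric \cref{tie} then contains the rational point $(X,Y,\Sigma)=(x,x,Lx^2-\beta^2\ell_\circ^2)$. It is nondegenerate, since $\mu(-N(1+\delta))<0$ shows that $\mu$ has distinct roots. On a nondegenerate quadric with a rational point, the rational points are dense in the real ones, as projection from that point shows.

For bounded $\Sigma$ we have $\mu(\Sigma)=1+O(1/N)$. So for each instruction there is a rational solution of \cref{tie} within $O(1/N)$ of the ideal triple. This fixes the levels of the heads and of the rungs $T$. Give the other leaves rational levels within $1/N$ of the ideal ones, respecting the stated equalities. Finally, working upward, adjust four leaves other than the head in each $R$ so that $\Sigma$ takes its chosen value. Changes of size $O(1/N)$ suffice, because by the four-square theorem and the same density statement, rational points are dense on every sphere about $0$ in $R^4$ with rational squared radius. All choices can be found by search.
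\end{proof}

For $i\in\I\cup\{\circ\}$, let $v_i=\frac12(1,1,-1,-1)^T$ and $v_i'=\frac12(1,-1,1,-1)^T$ on the rung $V_i$, extended by zero. For $i\in\I$, let $w_i=\frac12(1,1,-1,-1)^T$ on $W_i$. Let $w_\circ=(1,0,0,0)^T$ on $W_\circ$.

For each rung $R$ and each $i\in\I$, define a vector $\pi_{R,i}$ supported on $R$. Its entry at the head is $1$. At the leaf $\{i,j\}$ it is $1$ if $i$ precedes $j$, and $-1$ otherwise. At the leaf $i$ it is chosen so that $\ell^T\pi_{R,i}=0$, and the remaining entries are zero. All the vectors just defined are rational, mutually orthogonal and of norm $O(1)$. All except $w_\circ$ are orthogonal to $\ell$.

If $R$ belongs to the instruction $[f\Rightarrow\iota]$, put
\[
\gamma_{R,i}=\begin{cases}-\lambda^2f_i/\lambda_i,&V_i\text{ above }R,\\ \lambda^2f_i,&V_i\text{ below }R.\end{cases}
\]
Let $\kappa_i=\lambda_i+\beta^2+\sum_R\gamma_{R,i}^2\|\pi_{R,i}\|_2^2$, and define
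\begin{align*}
B={}&\sum_{i\in\I\cup\{\circ\}}\beta\,(v_iw_i^T+w_iv_i^T)+\sum_{i\in\I}\kappa_i\big(v_i'v_i'^T-v_iv_i^T\big)\\
&+\sum_{i\in\I}\sum_R\gamma_{R,i}\big(v_i\pi_{R,i}^T+\pi_{R,i}v_i^T\big).
\end{align*}
This matrix is symmetric with zero diagonal, and $\|B\|_2=O(\lambda)$. With $G=I-B$ we have $G\ell=\ell-\beta\ell_\circ v_\circ$. Our matrix is
\begin{equation}\label{H}
H=\begin{pmatrix}G&G\ell\one^T/N\\ \one\ell^TG/N&(1-\rho)I+\rho\one\one^T\end{pmatrix},\qquad
\rho=\frac{1+\delta+\ell^TG\ell/N}{N-1}.
\end{equation}
It is rational and symmetric with unit diagonal. The off-diagonal blocks have norm $O(N^{-1/2})=O(\lambda)$, and $\rho N=1+O(1/N)$. Hence one eigenvalue of $H$ is $2+O(\lambda)$, and all others are $1+O(\lambda)$.

\section{The PGBGS method on the constructed matrix}\label{sec4}
Write $\xi=(g,h)$, with $g$ on the leaves and $h$ on the hub. For one step let $u=h_{\J}$ and $s=\bar u$. Then \cref{map} reads
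\begin{equation}\label{step}
g^+=g-g_{\J}+Bg_{\J}-sG\ell,\qquad
h^+=h-(1-\rho)u-\Big(\rho Ns+\frac{\ell^TGg_{\J}}{N}\Big)\one .
\end{equation}
By the choice of $\rho$, the vector $\tilde h=h-(\ell^Tg/N)\one$ satisfies
\begin{equation}\label{schur}
\tilde h^+=\tilde h-\widetilde Hu,\qquad \widetilde Hu:=(2+\delta)\bar u\one+(1-\rho)u^\perp .
\end{equation}
In particular, steps that select only leaves do not change $\tilde h$.

We first control arbitrary runs. Call a step \emph{large} if $|s|\ge\tau/2$. A \emph{sweep} is a sequence of steps that select every leaf exactly once and no hub index. During a sweep, the leaves not yet selected are \emph{waiting}.

\begin{lemma}\label{sweep}
Every large step is followed by a sweep, after which $\|g\|_2=O(\lambda|s|)$. If the large step selects the whole hub, then $\|h+s\one\|_\infty=O(|s|/N)$ during and at the end of the sweep, and the next step is large and selects exactly the hub.
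\end{lemma}
\begin{proof}
Before the step, $\|\xi\|_\infty\le M|s|$ with $M=2/\sqrt\theta$. By \cref{step}, after it we have
\[
\|g+s\ell\|_\infty\le(M+O(\lambda))|s|,\qquad \|h\|_\infty\le(M+1+O(\lambda))|s| .
\]
A step that selects only leaves of size $O(|s|)$ resets them to zero. It then changes each leaf by $O(\lambda|s|)$ and shifts all hub entries by a common amount $O(|s|/N)$. So, by induction over at most $L$ steps, the waiting leaves exceed $(8/\theta-M-1)|s|$ in modulus, while all other entries are below $(M+2)|s|$. Since $\sqrt\theta(8/\theta-M-1)>M+2$, only waiting leaves are selected until none is left. This proves the first claim.

If $u=h$, then \cref{step} also gives the estimate for $h+s\one$. Moreover, after the sweep any two hub entries differ by at most $2\rho M|s|\le5|s|/(N\sqrt\theta)$. At that moment $\|g\|_2\le\|h\|_\infty$, and therefore
\[
\min_j|h^{(j)}|^2\ge\Big(1-\frac{11}{N\sqrt\theta}\Big)\|h\|_\infty^2,\qquad
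\tau^2\le\Big(1-\frac{(1-\theta)(L-1)}{N+L}\Big)\|h\|_\infty^2 .
\]
By \cref{pad} the whole hub is selected, and no leaf is. The hub entries have a common sign, so the step is large.
\end{proof}

A \emph{cycle} is a large step that selects exactly the hub and starts from $\|g\|_2=O(\lambda|s|)$, together with the sweep that follows.

\begin{lemma}\label{dich}
Every run either converges linearly or, from some step on, consists of cycles.
\end{lemma}
\begin{proof}
By \cref{sweep}, we may assume that no large step selects the whole hub. Consider the positive definite quadratic form
\[
\Psi(\xi)=E+F,\qquad E=\|\tilde h\|_{\widetilde H^{-1}}^2,\qquad F=4\|\ell\|_G^2\,\|g\|_{G^{-1}}^2 .
\]
Since $u^Th=\|u\|_2^2=Ns^2+\|u^\perp\|_2^2$, \cref{schur} gives
\begin{equation}\label{energy}
E^+-E=\delta Ns^2-(1+\rho)\|u^\perp\|_2^2+2s\,\ell^Tg,
\end{equation}
where $\delta N=O(\lambda^2)$. Also,
\begin{equation}\label{leafenergy}
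\|g-Gg_{\J}\|_{G^{-1}}^2=\|g\|_{G^{-1}}^2-g_{\J}^T(I+B)g_{\J}\le\|g\|_{G^{-1}}^2-\tfrac12\|g_{\J}\|_2^2 .
\end{equation}

If $u=0$, then $E$ is unchanged, and $F$ decreases by at least $\tau^2/8$.

Suppose that $u\ne0$ and the step is not large. Each selected hub entry satisfies $|u^{(j)}-s|\ge|u^{(j)}|/2$. Hence
\[
\|u^\perp\|_2^2\ge\tfrac14\|u\|_2^2\ge\tfrac14\max\{\tau^2,N\tau|s|\}.
\]
As $\|g\|_2=O(\tau)$, the other terms of \cref{energy} are $O(\tau|s|)$. By \cref{step,leafenergy}, so is any increase of $F$. Thus $\Psi$ decreases by at least $\|u^\perp\|_2^2/2\ge\tau^2/8$.

Suppose finally that the step is large. Some entry of $u$ is zero, so $\|u^\perp\|_2^2\ge s^2$. Further, $2|s\,\ell^Tg|\le s^2/4+F$. After the following sweep, the new value of $F$ is $O(\lambda^2s^2)$. Over the step and the sweep, $\Psi$ therefore decreases by at least $(3/4-O(\lambda^2))s^2\ge\tau^2/8$.

Since $\tau^2$ is at least a fixed multiple of $\Psi$, the form $\Psi$ decreases by a fixed factor over consecutive groups of at most $L+1$ steps. Within a group the state grows by at most a bounded factor. So the run converges linearly.
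\end{proof}

Now consider a run consisting of cycles $t=0,1,2,\ldots$. Each cycle reverses the sign of the hub. As \cref{map} is odd, we may multiply the state by $-1$ between cycles, and so assume that cycle $t$ starts with $\bar h=-a_t<0$. Its first step adds $a_tG\ell$ to $g$. We use the following quantities.
\begin{itemize}
\item $p_t$ and $q_t$ are the values of $w_\circ^Tg$ and $v_\circ^Tg$ at the start of cycle $t$.
\item $z_i(t)$, $i\in\I$, is the value of $v_i^Tg$ when $V_i$ is selected in cycle $t$.
\item $\chi_i(t)$, $i\in\I\cup\{\circ\}$, is $1$ if $W_i$ and $V_i$ are selected in the same step, and $0$ otherwise.
\item $y$ is the part of $g-a_t(G\ell)_U$ on the rungs above $W_\circ$, where $U$ is the current set of waiting leaves. Its value at the start of the sweep is $y_t$.
\end{itemize}
The \emph{reading} $\hat z$ of an instruction in cycle $t$ is given by $\hat z_i=z_i(t)/\lambda_i$ if $V_i$ is above its rung $R$, and by $\hat z_i=z_i(t-1)$ otherwise.

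\begin{lemma}\label{cycle}
In every cycle, all leaves of a rung are selected together. For $t\ge1$ the following statements hold.

{\rm(a)} $\chi_i(t)$ is the output of program $i$, where an instruction $[f\Rightarrow\iota]$ \emph{fires}, that is, sets the bit to $\iota$, if and only if $f(\hat z)<\nu$. Here $\nu=0$ if the bit already equals $\iota$. Otherwise $\nu$ is $Q/a_t$ times a factor between two positive constants that depend only on $H$ and $\theta$, where
\begin{equation}\label{Q}
Q=2a_t\ell_\circ(p_t-\beta q_t)+p_t^2+q_t^2+\|y\|_2^2+\|h^\perp\|_2^2
\end{equation}
is evaluated when $R$ is selected.

{\rm(b)} We have
\begin{align}
z_i(t+1)&=\big(\lambda_i+\beta^2\chi_i(t+1)\big)z_i(t)+\beta^2\chi_i(t)z_i(t-1),\label{zrec}\\
a_{t+1}&=(1+\delta)a_t-\ell_\circ(p_t+p_{t+1})/N,\label{arec}\\
(p_{t+1},q_{t+1})&=\begin{cases}(-\beta q_t-\beta^2p_t,\ 0),&\chi_\circ(t)=0,\\
(-\beta q_t+\beta^2\ell_\circ a_t,\ -\beta(\ell_\circ a_t+p_t)),&\chi_\circ(t)=1.\end{cases}\label{prec}
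\end{align}

{\rm(c)} During the sweep $\|y\|_2\le2\|y_t\|_2$, and $\|y_{t+1}\|_2\le K\lambda\|y_t\|_2$ with $K=O(1)$. The cycle multiplies $\|h^\perp\|_2$ by $\rho$. Moreover, $a_t/2\le a_{t+1}\le2a_t$ and $q_{t+1}\le0$.

If $g$ is initially a combination of the $v_i$, $i\in\I$, these statements also hold for $t=0$, with $z_i(-1)=0$.
\end{lemma}
\begin{proof}
\emph{Pairing of the rungs.} During the sweep, a waiting leaf $j$ holds $a_t(\ell^{(j)}+O(\lambda))$, and $\|\xi\|_2^2/n=a_t^2(1+O(\lambda))$ by \cref{sweep}. Call the highest waiting rung the \emph{leader}. Up to $O(\lambda)$, the height of $\tau/a_t$ is one unit below the ideal height of the leader. All ideal heights are at distance at least $1/6$ from this value, except that of $T$ when the corresponding $R$ leads. So each step selects exactly the leader and the next rung, with two exceptions: a leader $V_i$ is selected alone, and a leader $R$ may be.

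Regard the type of the leader as the bit. On entering a gate it is the initial bit. Within the gate it changes only when $R$ is selected without $T$ while leading, and then it becomes the label. The rung $R$ leads exactly when the bit differs from the label. The last leader of gate $i$ is $W_i$ if the final bit is $1$, and $V_i$ otherwise. Hence the final bit is $\chi_i(t)$.

\emph{The registers.} A selected rung is reset to zero, and during the rest of the sweep it receives only combinations of the vectors used to define $B$. Hence for $t\ge1$, until $W_\circ$ is selected,
\begin{equation}\label{decomp}
g=a_t(G\ell)_U+y+p_tw_\circ+q_tv_\circ,
\end{equation}
and $y$ is orthogonal to $\ell$ on each rung. The matrix $B$ annihilates the restriction of $G\ell$ to any rung above $W_\circ$, and it does not couple these rungs to $W_\circ,V_\circ$. So throughout the sweep $y^+=y-y_{\J}+By_{\J}$. Every leaf is reset once and $\|B\|_2=O(\lambda)$, which gives the bounds on $y$ in (c). The claims on $h^\perp$ and $a_{t+1}/a_t$ follow from \cref{step} and \cref{sweep}.

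When $V_i$ is selected in cycle $t$, it deposits
\[
-\kappa_iz_i(t)\,v_i,\qquad \gamma_{R,i}z_i(t)\,\pi_{R,i}\ \text{ for each }R,\qquad \beta z_i(t)\,w_i,
\]
and a multiple of $v_i'$ that affects no other component. Each $R$ is selected exactly once strictly between this and the next selection of $V_i$, and returns $\gamma_{R,i}^2\|\pi_{R,i}\|_2^2z_i(t)v_i$. Allowing for the sign change between cycles, these returns and the first deposit contribute $(\lambda_i+\beta^2)z_i(t)$ to $z_i(t+1)$. In cycle $t+1$ the rung $W_i$ returns $-\beta^2z_i(t)v_i$. If $\chi_i(t+1)=0$, this arrives in time for $z_i(t+1)$. Otherwise it is counted in $z_i(t+2)$, after one more sign change. This proves \cref{zrec}.

\emph{The brake and the hub.} Just before $W_\circ$ is selected, $w_\circ^Tg=\ell_\circ a_t+p_t$ and $v_\circ^Tg=q_t-\beta\ell_\circ a_t$. If $W_\circ$ is selected first, the second value becomes $q_t+\beta p_t$, and selecting $V_\circ$ leaves $\beta(q_t+\beta p_t)w_\circ$ on these two rungs. If they are selected together, what remains is $\beta(q_t-\beta\ell_\circ a_t)w_\circ+\beta(\ell_\circ a_t+p_t)v_\circ$. Changing the sign gives \cref{prec}. Since $p_t=O(\lambda a_t)$, we get $q_{t+1}\le0$.

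At the start of the cycle $\ell^Tg=\ell_\circ p_t$. By \cref{schur}, throughout the sweep
\begin{equation}\label{mean}
\bar h-\ell^Tg/N=(1+\delta)a_t-\ell_\circ p_t/N .
\end{equation}
At its end $\bar h=a_{t+1}$ and $\ell^Tg=-\ell_\circ p_{t+1}$, which gives \cref{arec}.

\emph{The tests.} Suppose that $R$ leads, and take $X,Y,\Sigma$ from \cref{tune}. By the description of the deposits, the coefficient of $\pi_{R,i}$ in $y$ is $\gamma_{R,i}z_i(t)$ if $V_i$ is above $R$, and $-\gamma_{R,i}z_i(t-1)$ otherwise. In both cases it equals $-\lambda^2f_i\hat z_i$. The largest entry of $\xi$ is at the head, so $\|\xi\|_\infty=a_tX-\lambda^2f(\hat z)$. The leaf $T$ holds exactly $a_tY$.

By \cref{decomp,mean}, we have $\bar h=a_t(1+\delta+\Sigma/N)$. Expanding $\|g\|_2^2$ by \cref{decomp} then gives $\|\xi\|_2^2=na_t^2\mu(\Sigma)+Q$. Thus, by \cref{tie},
\[
\tau^2-a_t^2Y^2=\frac{1-\theta}{n}Q-\theta\lambda^2f(\hat z)\big(2a_tX-\lambda^2f(\hat z)\big).
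\]
The last factor is $a_t(2X+O(\lambda))$. So $T$ is left out exactly when
\[
f(\hat z)<\nu:=\frac{(1-\theta)Q}{n\theta\lambda^2(2a_tX-\lambda^2f(\hat z))},
\]
which proves (a).

For the special initial vectors, \cref{decomp} holds at $t=0$, and the rungs $R$ and $W_i$ start at zero, as if $z_i(-1)=0$. So the same proof applies.
\end{proof}

The gates $*$ and $0$ always output $0$ and lie above all instructions. Hence $z_0(t)$ and $z_*(t)$ are geometric sequences with ratios $\phi\lambda$ and $-\phi\lambda$, and all instructions in a cycle read the same $\hat z_0$ and $\hat z_*$. Now let $1\le i\le d$ and $\chi_i(t-1)=\chi_i(t+1)=0$. Whenever \cref{cycle} applies to cycle $t-1$, \cref{zrec,beta} give
\begin{equation}\label{two}
z_i(t)=\big(\lambda+\beta^2\chi_i(t)\big)z_i(t-1),\qquad z_i(t+1)=\phi^{4\chi_i(t)}\lambda^2z_i(t-1).
\end{equation}
The next lemma shows that such a pair of cycles performs one move of the walk. We write $1_S$ for the indicator function of $S$.

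\begin{lemma}\label{move}
Suppose that \cref{two} holds for $1\le i\le d$ and that $z_i(t-1)>0$ for $0\le i\le d$. Put $\zeta_i(t)=z_i(t-1)/z_0(t-1)$. Then every reading in cycle $t$ satisfies
\begin{equation}\label{read}
\zeta_i(t)\le\hat z_i/\hat z_0\le(1+\eta/2)\zeta_i(t),\qquad 1\le i\le d.
\end{equation}
Suppose also that $\hat z_*\ge\hat z_0/2$, that $|\nu|\le\eta\hat z_0/2$ for all instructions, and that for some $S\in\Pat$,
\begin{equation}\label{near}
|\zeta_i(t)-1_S(i)|\le\frac1{10d},\qquad 1\le i\le d .
\end{equation}
Then $\zeta_i(t+2)=\phi^{-2\Delta_S^{(i)}}\zeta_i(t)$ for $1\le i\le d$.
\end{lemma}
\begin{proof}
Since $\hat z_0=z_0(t-1)$ and $\beta^2/\lambda=O(\lambda)$, \cref{read} follows from \cref{two}. By \cref{read,near}, $D_{S'}(\hat z)/\hat z_0$ is within $1/8$ of the size of the symmetric difference of $S$ and $S'$. So $[D_{S'}-z_0/2\Rightarrow1]$ fires exactly when $S'=S$, and $[z_*\Rightarrow0]$ does not fire. Thus $\chi_i(t)=1$ exactly when $\Delta_S^{(i)}=-1$. Now use \cref{two} and $z_0(t+1)=\phi^2\lambda^2z_0(t-1)$.
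\end{proof}

\section{Undecidability of convergence}\label{sec5}
We can now prove the main result.

\begin{theorem}\label{main}
Let $\theta\in(0,1)$ and $\epsilon>0$ be rational, and let $\omega=1$. From a counter machine one can compute an integer matrix $A$ of full column rank, with equal column norms and $\sigma_{\max}(A)/\sigma_{\min}(A)\le\sqrt2+\epsilon$, such that the following hold.

{\rm(i)} If the machine is mortal, then \cref{alg} converges linearly for all real $b$ and $x_0$.

{\rm(ii)} From each configuration one can compute an integer vector $b$ such that \cref{alg} with $x_0=0$ converges linearly if the machine halts from this configuration, and diverges exponentially otherwise.

Consequently, for matrices of this class, it is undecidable whether the PGBGS method converges for all $b$ and $x_0$. It is also undecidable whether it converges for a given $b$ and $x_0=0$.
\end{theorem}
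\begin{proof}
Take the walk of \cref{walk}, the matrix $H$ of \cref{H}, and the matrix $A$ of \cref{realize}. Its condition number is $\sqrt2+O(\lambda)$. We may assume $K\ge1$, $2K^2\lambda<1$, $\beta^2<\lambda$ and $\rho\le\lambda$. Below, $C$ denotes positive constants independent of $t$.

\emph{Step 1: the brake stays on.} Consider a run consisting of cycles, and suppose that $\chi_\circ(t)=1$ and $q_t\le0$. By \cref{prec},
\begin{equation}\label{latch}
p_{t+1}\ge\beta^2\ell_\circ a_t,\qquad q_{t+1}\le0 .
\end{equation}
So in cycle $t+1$, every instruction whose label differs from the current bit has $\nu\ge a_t/C\ge2^{-t}a_0/C$. On the other hand, all readings are at most $C(K\lambda)^t$ in modulus by \cref{cycle}(c), and $K\lambda<1/2$. For large $t$, the bit is therefore $1$ after the last instruction of the brake. Hence $\chi_\circ(t)$ is eventually constant. If it is eventually $1$, then \cref{arec,latch} give
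\[
a_{t+1}\le(1+\delta-\beta^2\ell_\circ^2/N)a_t\le(1-\delta)a_t .
\]
A cycle has at most $L+1$ steps, during which $\|\xi\|_\infty$ is comparable to $a_t$. So in this case the run converges linearly.

\emph{Step 2: proof of} (i). By \cref{dich} and Step 1, it suffices to show that a run of cycles with $\chi_\circ(t)=0$ for all large $t$ yields an immortal point. In this step $t$ is always large.

By \cref{prec}, $q_t=0$ and $p_{t+1}=-\beta^2p_t$. Hence \cref{Q} and \cref{cycle}(c) give
\begin{equation}\label{noise}
|\nu|\le C\big(\beta^{2t}+2^t(K\lambda)^{2t}\big)=o(\lambda^t).
\end{equation}
At least every second cycle has $p_t\ge0$, and hence $\nu\ge0$. In such a cycle the bit is $0$ throughout (B5), so $z_i(t)/\lambda_i\ge\nu\ge0$ for $0\le i\le d$. If some such $z_i(t)$ were zero, then $Q=0$ at the corresponding instruction, so $y$, $h^\perp$, $p_t$ and $q_t$ would all vanish. They would still vanish in the next cycle. There no instruction of the brake would fire, and its output would be the initial bit $1$, a contradiction. So $z_0(t),\ldots,z_d(t)$ are positive for infinitely many $t$.

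It follows that $\hat z_0$ is a positive multiple of $(\phi\lambda)^t$, and $\nu=o(\hat z_0)$ by \cref{noise}. The ratio $\hat z_*/\hat z_0$ changes sign in each cycle and has constant modulus. This modulus is at least $1/2$, since otherwise (B3) would fire and (B4) would not. Call a cycle \emph{active} if $\hat z_*>0$. In the other cycles $[z_*\Rightarrow0]$ fires, so $\chi_i=0$ for $1\le i\le d$. Thus \cref{two} holds for active $t$. It shows that each $z_i$, $1\le i\le d$, has eventually constant sign, which must be positive.

In an active cycle (B4) does not fire. As the output is $0$, some instruction (B1) fires and no instruction (B2) does. So for some $S\in\Pat$ the reading of the brake satisfies
\[
D_S(\hat z)\le2\eta\hat z_0,\qquad 0<\hat z_i\le(1+2\eta)\hat z_0\quad(1\le i\le d).
\]
Each of the $d$ terms of $D_S(\hat z)$ is at least $-2\eta\hat z_0$. Hence each has modulus at most $2d\eta\hat z_0=\hat z_0/(20d)$. With \cref{read}, this gives \cref{near}.

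Define $c_t\in\mathbb Z^d$ by
\[
\tfrac12<\phi^{2c_t^{(i)}}\zeta_i(t)\le\tfrac12\phi^2 .
\]
By \cref{near}, $c_t\ge0$ and $Z(c_t)=S$, so $c_t$ is live. By \cref{move}, $c_{t+2}=c_t+\Delta_S$. This holds for all large active $t$, so these points are immortal. By \cref{walk}, the machine is not mortal, and (i) follows.

\emph{Step 3: proof of} (ii). Let $c$ be the point that \cref{walk} assigns to the configuration. By \cref{realize} and scaling, we may start from
\[
h=-\one,\qquad g=\alpha\Big(v_*+v_0+\sum_{i=1}^d\phi^{-2c^{(i)}}v_i\Big),
\]
where $\alpha>0$ is a small rational number. In this step the constants $C$ are computable and independent of $\alpha$, so a suitable $\alpha$ can be computed.

The first step selects exactly the hub. So the run consists of cycles, $h^\perp=0$ throughout, and \cref{cycle} applies for all $t\ge0$. All readings are at most $C\alpha(K\lambda)^t$ in modulus. For small $\alpha$, the argument of Step 1 is therefore valid for every $t$: once the brake outputs $1$, it does so forever, and the run converges linearly.

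Up to and including the first such cycle, $p_t=q_t=0$ and $a_t=(1+\delta)^t$. In particular, the run diverges exponentially if the brake never outputs $1$. It remains to show that this happens exactly when $c$ is immortal.

We have $p_t\ge0\ge q_t$ for all $t$, so always $\nu\ge0$. By \cref{zrec}, $z_i(t)\ge\lambda^tz_i(0)>0$ for $0\le i\le d$. As long as $p_t=q_t=0$, we therefore have, for small $\alpha$,
\begin{equation}\label{smallnoise}
\nu\le C\alpha^2(K\lambda)^{2t}<\frac\eta2\min_{0\le i\le d}\frac{z_i(t)}{\lambda_i}\le\frac\eta2\hat z_0 ,
\end{equation}
and no instruction (B5) fires.

For even $t$ we have $\hat z_*=-\hat z_0$. So $\chi_i(t)=0$ for $1\le i\le d$, and (B4) fires. The first output $1$ of the brake thus cannot occur in an even cycle. For odd $t$ we have $\hat z_*=\hat z_0$, and \cref{two,read} hold.

Suppose that $t$ is odd, that the brake has output $0$ in all earlier cycles, and that $\zeta_i(t)=\phi^{-2c_t^{(i)}}$ for a point $c_t\in\mathbb Z^d$. This is true for $t=1$ with $c_1=c$. By \cref{smallnoise}, none of (B3), (B4), (B5) fires. There are three cases.

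If $c_t$ has a negative entry, then (B2) fires, and $\chi_\circ(t)=1$.

If $c_t\ge0$ and $Z(c_t)\notin\Pat$, then \cref{read} gives $D_S(\hat z)\ge7\hat z_0/8$ for every $S\in\Pat$. No instruction (B1) fires, and again $\chi_\circ(t)=1$.

If $c_t$ is live and $S=Z(c_t)$, then \cref{read} gives $D_S(\hat z)\le2d\phi^{-2}\hat z_0\le\eta\hat z_0/2$. So (B1) fires, while (B2) does not by \cref{read,smallnoise}. Hence $\chi_\circ(t)=0$. By \cref{move}, the induction hypothesis holds at $t+2$ with the successor of $c_t$.

So the brake never outputs $1$ if and only if $c$ is immortal, which proves (ii). By (i) and (ii), the method converges for all data if and only if the machine is mortal. The undecidability statements now follow from \cref{known}.
\end{proof}

For a single run, the choice $\omega=1$ is immaterial.

\begin{corollary}
For all rational $\theta\in(0,1)$ and $\omega>0$, it is undecidable whether the PGBGS method converges from $x_0=0$ for a given integer matrix $A$ of full column rank and a given integer vector $b$.
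\end{corollary}
\begin{proof}
Take an integer $k>\max\{1,1/\omega\}$, let $P=\one\one^T/k\in R^{k\times k}$, and replace $H$ by
\[
H'=\frac1\omega\,H\otimes P+\frac{k-1/\omega}{k-1}\,I\otimes(I-P).
\]
This matrix is rational and positive definite with unit diagonal, and $\omega H'(z\otimes\one)=(Hz)\otimes\one$. The vectors $\xi\otimes\one$ and $\xi$ have the same threshold. So the run for $H'$ with step size $\omega$ from $\xi\otimes\one$ copies the run for $H$ with step size $1$ from $\xi$. Apply \cref{realize} and \cref{main}(ii).
\end{proof}

\begin{remark}
The constant $\sqrt2$ in \cref{main} is sharp. Suppose that $A$ has equal column norms and condition number at most $\sqrt2$. Since $H$ has unit diagonal, either $H=I$ or $\lambda_{\min}(H)<1$, and in both cases $\lambda_{\max}(H)<2$. Every column submatrix of $\widetilde A$ then has squared norm below $2$, so the estimate of Li and Zhang \cite[section 4]{LZ} gives linear convergence for $\omega=1$. In contrast, every matrix \cref{H} has $\lambda_{\max}(H)\ge1+(N-1)\rho>2$, so the Jacobi method diverges on it for some data. The convergence in \cref{main}(i) is thus due to the greedy selection.
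\end{remark}

\begin{remark}
By \cref{known}, convergence for all data is $\Pi_2^0$-hard. Hence neither the integer matrices with this property nor those without it can be enumerated by an algorithm. In particular, every sound family of finite, algorithmically checkable convergence certificates misses some matrix on which the method always converges. This applies, for instance, to semialgebraic Lyapunov functions with rational coefficients, even with no bound on the degree or on the number of pieces.
\end{remark}

\begin{remark}
Like the analysis in \cite{LZ}, our results concern exact arithmetic. The construction relies on the exact equalities \cref{tie}, and it makes no claim about floating point runs or typical matrices. We have not treated $\theta\in\{0,1\}$, nor convergence for all data when $\omega\ne1$.
\end{remark}

\end{document}
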